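# A Two-Thirds Barrier for Surrogate Losses in Online Hard-Label Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Online SGD on softmax cross-entropy learns a hard-label teacher with error of order $\alpha^{-1/3}$ in training time $\alpha$, and power-law annealing raises the exponent toward $1/2$. We determine how much more can be gained by changing the loss. For every fixed loss whose gradient grows at most exponentially and does not vanish on correctly classified examples, the error exponent is almost surely at most $2/3$. This holds for every learning-rate rule, including adaptive and unbounded ones. The bound is attained. Adding any positive multiple of a square-root margin reward to cross-entropy gives exponent $2/3$, for both test error and test cross-entropy, at every constant learning rate. More generally, for losses with a boundary layer whose reward grows at most like the $s$-th power of the logits, $0\le s\le1/2$, the optimal exponent under bounded learning rates is $1/(2-s)$. The results cover any fixed number of classes and concern the SGD iterates themselves, in finite dimension.

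## 1 Introduction

A scaling exponent says how much further training will buy, so it matters which design choices can move it. Kühn, Thelge and Rosenow (2026) studied a linear student that learns hard labels on Gaussian inputs by online SGD on cross-entropy. They derived test error and test loss of order $\alpha^{-1/3}$, where $\alpha$ is the number of steps per input dimension, and traced the exponent to thin layers of inputs around the decision boundaries. A learning rate $\eta\propto\alpha^{-\gamma}$ with $0<\gamma<1$ changes their error exponent to $(2+\gamma)/6$ and their loss exponent to $(1-\gamma)/3$. The first approaches $1/2$ only as the second approaches zero.

They found the same error exponents for a binary student with squared loss, and attributed them to the use of a smooth surrogate for discrete labels. How large is the unavoidable cost of such a surrogate, when both it and the learning rates may be chosen freely?

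**Our contributions.** We show that the best possible exponent is $2/3$, and that the optimum within smaller classes of losses is set by how strongly they reward confident correct answers. Theorem 4 gives the barriers, and Proposition 5 proves them for the thermodynamic-limit equations of Kühn et al. Theorem 6 constructs smooth convex losses that attain them. The assumptions (A1)–(A5) are stated in Section 3.

| Training loss | Learning rate | Error exponent | Test cross-entropy exponent |
|---|---|---|---|
| cross-entropy (Kühn et al.) | constant | $1/3$ | $1/3$ |
| cross-entropy (Kühn et al.) | $\alpha^{-\gamma}$, $0<\gamma<1$ | $(2+\gamma)/6$ | $(1-\gamma)/3$ |
| $\ell_s$ of Section 5, $0\le s\le1/2$ | any constant | $1/(2-s)$ | $1/(2-s)$ |
| any loss of growth $s$, (A5) | any bounded rule | $\le1/(2-s)$ | $\le1/(2-s)$ |
| any margin-seeking loss, (A4) | any rule | $\le2/3$ | $\le2/3$ |

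The barrier has a short informal explanation. Let $n$ be the mean squared SGD step, measured relative to the student's scale $D$. At error $\epsilon_g$, the labels can remove angular variance only at rate $O(\epsilon_g^3)$, so on average $n\lesssim\epsilon_g^3$. A step changes $\log D$ by $O(\sqrt n)$. Hence
$$\text{total change of }\log D\ \lesssim\ \int\epsilon_g^{3/2}\,d\alpha .$$
If the error exponent exceeds $2/3$, the scale converges and the boundary layer stops shrinking. Correctly classified examples then keep injecting noise, which is incompatible with so small an error.

Throughout, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

## 2 Related work

The closest work is Kühn et al. (2026), whose model and centered variables we use. Liu et al. (2026) obtained a one-third law for cross-entropy under gradient flow, and Sclocchi and Wyart (2024) obtained one for the error of hinge-loss SGD. Lee et al. (2026) report a tuned one-third data exponent across seven optimizers and under schedules with bounded peak rate. These results concern particular losses, whereas we optimize over the loss.

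For the binary perceptron, Biehl and Riegler (1994) compare three rules: the perceptron algorithm, with exponent $1/3$; the Hebb rule, with $1/2$; and AdaTron, with $1$. An annealed perceptron also reaches $1$ (Barkai et al., 1994), as does the rule of Kinouchi and Caticha (1992). The fast rules either update only on mistakes or change shape during training. Theorem 4 explains the need for such features. To our knowledge, no exponent above $1/2$ was known along a single SGD run on a fixed margin-seeking loss in this model, and no barrier covered all such losses.

The tail of a loss is known to affect risk bounds for gradient methods (Frei et al., 2021; Schliserman and Koren, 2023). Those bounds favor fast-decaying tails, while here slow tails are optimal. Losses that are unbounded below also have precedent, notably the linear loss (van Rooyen et al., 2015), for which SGD is the Hebb rule.

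Surrogate-regret bounds compare two risks of the same predictor (Bartlett et al., 2006; Mao et al., 2024; Mohri and Zhong, 2026). They do not limit the speed of training. Lower bounds over all horizon-free step sizes are known for worst-case convex problems (Kornowski and Shamir, 2026). Here the data distribution is fixed and the objective varies.

## 3 Online dynamics for a general surrogate

### 3.1 Model assumptions

Let $K\ge2$, $k=K-1$, and let $V=\{h\in\mathbb R^K:\sum_ih_i=0\}$ be the space of centered logits. Define the margin and the cone of correct logits by
$$m(h,y)=h_y-\max_{j\ne y}h_j,\qquad \mathcal C_y=\{h\in V:m(h,y)\ge0\}.$$

*(A1) Teacher and student.* Inputs are $\xi\sim\mathcal N(0,I_N)$ with $N\ge2K+1$. The teacher is a linear map $U:\mathbb R^N\to V$ with $UU^\top=I_V$. Its fields are $u=U\xi$ and its label is $y=\arg\max_iu_i$. The student is a linear map $W:\mathbb R^N\to V$ with logits $h=W\xi$. This is the model of Kühn et al. after centering and absorbing $1/\sqrt N$ into the weights.

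*(A2) Fixed surrogate.* Each $\ell(\cdot,y)$ is locally Lipschitz on $V$. The measurable function $g(h,y)\in V$ equals $-\nabla_h\ell$ almost everywhere and satisfies $|g(h,y)|\le C\exp(C|h|)$.

*(A3) Online SGD.* Starting from a fixed $W_0$ with nonzero error,
$$W_{t+1}=W_t+\frac{\eta_t}{N}\,g(W_t\xi_t,y_t)\,\xi_t^\top,\qquad \alpha=t/N .$$
Each input is fresh. The rate $\eta_t\in[0,\infty)$ is chosen before $\xi_t$ is drawn. It may depend on the entire past and even on the teacher.

*(A4) Margin seeking.* For some $y$, the function $g(\cdot,y)$ is nonzero on a subset of $\mathcal C_y$ of positive measure.

*(A5) Boundary layer and growth $s\in[0,1/2]$.* There are $c,C>0$ such that, for all $y$:

- $|g(h,y)|\ge c$ whenever $0<m(h,y)<c$;
- $|g(h,y)|\le C\exp(C\operatorname{dist}(h,\mathcal C_y))$ for all $h$;
- $|\ell(h,y)|\le C(1+|h|)^s$ for $h\in\mathcal C_y$.

**Assumption scope.** Neither convexity nor class symmetry is assumed. Condition (A4) excludes only losses that update exclusively on mistakes. A nonnegative convex binary margin loss is classification-calibrated exactly when it is differentiable at zero with negative slope (Bartlett et al., 2006), so every such calibrated loss satisfies (A4). Condition (A5) is needed only for the refined barrier. It holds with $s=0$ for cross-entropy and for the hinge, squared hinge and exponential losses summed over the gaps $h_y-h_j$.

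### 3.2 Error and alignment

With $p=\operatorname{softmax}(h)$, the test error and test cross-entropy are
$$\epsilon_g(W)=\Pr[m(h,y)\le0],\qquad \mathcal L_g(W)=\mathbb E[-\log p_y]\ \ge\ \epsilon_g(W)\log2 .$$
The *error exponent* of a run is
$$\beta_{\rm err}=\liminf_{t\to\infty}\frac{\log(1/\epsilon_g(W_t))}{\log t}.$$
Define $\beta_{\rm CE}$ in the same way from $\mathcal L_g$, whatever loss is used for training. Then $\beta_{\rm CE}\le\beta_{\rm err}$.

Decompose
$$W=DU+Z,\qquad D=\langle W,U\rangle/k,\qquad \langle Z,U\rangle=0 .$$
The centered overlap and residual variance of Kühn et al. are $D$ and $\Delta=\|Z\|^2/k$. We write $U_i,W_i,Z_i$ for rows.

**Lemma 1 (Error measures misalignment).** *With constants depending only on $K$:*

*(a) $\epsilon_g(W)\le C\|W/\rho-U\|$ for every $\rho>0$.*

*(b) For some pair $i\ne j$, the component of $Z_i-Z_j$ orthogonal to $U_i-U_j$ has norm at least $c\|Z\|$.*

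*(c) If $\epsilon_g(W)\le c$, then $D>0$ and $\|Z\|\le CD\,\epsilon_g(W)$.*

## 4 Gradient noise limits the growth of the student

**The restoring force.** For $W$ of rank $k$, let $\Pi$ project onto its row space, and set
$$\zeta=(I-\Pi)\xi,\qquad X(W)=\|U(I-\Pi)\|^2,\qquad \tilde y=\arg\max_i(U\Pi\xi)_i,$$
with ties broken by index. The guess $\tilde y$ is a function of $h$, while $\zeta$ is independent of $h$. By Lemma 1(a),
$$\tilde\epsilon:=\Pr[y\ne\tilde y]\le\epsilon_g(U\Pi)\le C\sqrt X .$$
An update rotates the row space only through $\zeta$. The next lemma bounds the mean rotation of any update rule. It is a multiclass, finite-dimensional version of the variational argument of Kinouchi and Caticha (1992).

**Lemma 2 (Restoring force).** *For every measurable $A(h,y)\in V$ of at most exponential growth,*
$$\|\mathbb E[A(h,y)\zeta^\top]\|^2\le4N\tilde\epsilon\;\mathbb E|A(h,y)|^2,\tag{1}$$
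$$\|\mathbb E[A(h,y)\zeta^\top]\|\le\mathbb E\big[(|A(h,y)|+|A(h,\tilde y)|)\,|\xi|\,\mathbf 1\{y\ne\tilde y\}\big].\tag{2}$$

**Summable learning rates.** An adaptive rule might try to avoid noise by steering onto the teacher with rapidly shrinking steps. This fails for the same reason that Brownian motion in three dimensions misses points.

**Lemma 3 (No convergence with summable rates).** *Under (A1)–(A3), the event that $\sum_t\eta_t<\infty$ and $W_t\to\rho U$ for some $\rho>0$ has probability zero.*

We will show that a run that is too fast must do exactly what Lemma 3 forbids.

**Theorem 4 (Barriers).** *Assume (A1)–(A4).*

*(i) Almost surely, $\beta_{\rm err}\le2/3$.*

*(ii) If also (A5) holds and $\eta_t\le\eta_{\max}<\infty$, then almost surely $\beta_{\rm err}\le1/(2-s)$.*

**The thermodynamic limit.** Kühn et al. take $N\to\infty$ first. Written for a general class-symmetric loss and batch size $b$, their equations are
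$$k\dot D=\eta\,\mathbb E[g\cdot u],\qquad k\dot\Delta=2\eta\sqrt\Delta\,\mathbb E[g\cdot z]+\frac{\eta^2}{b}\,\mathbb E|g|^2 .\tag{3}$$
Here $u,z$ are independent standard Gaussians in $V$, and $h=Du+\sqrt\Delta\,z$. The barriers hold in this order of limits too, with no upper bound on the learning rate.

**Proposition 5 (Barriers for the macroscopic flow).** *Let $\eta(\alpha)\ge0$ be measurable and locally bounded, and let $(D,\Delta)$ solve (3) on $[0,\infty)$ with $\Delta>0$. The error exponent in $\alpha$ is at most $2/3$ under (A2) and (A4), and at most $1/(2-s)$ under (A2) and (A5).*

Thus the value $1/2$ approached by Kühn et al. cannot be exceeded by any schedule combined with any loss of growth $s=0$.

## 5 Exponents with slowly saturating losses

To attain the barriers, we let confident examples keep contributing to the growth of $D$. With $m_+=\max(m,0)$, set
$$f_s(m)=(1+m_+)^{s-1}\quad(0<s\le\tfrac12),\qquad f_0(m)=\frac1{(1+m_+)(1+\log(1+m_+))^2}.$$
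For $\kappa>0$, define
$$\ell_s(h,y)=-\log p_y-\kappa\sum_{j\ne y}\int_0^{h_y-h_j}f_s(m)\,dm .$$
For $s=1/2$, the integral at a positive gap $m$ is $2\sqrt{1+m}-2$. Each $\ell_s$ is convex, has a bounded Lipschitz gradient, and satisfies (A2), (A4) and (A5).

**Theorem 6 (Constant learning rate).** *Train on $\ell_s$ under (A1) and (A3) with any constant $\eta>0$. For all $\delta,\Lambda>0$ and $t\ge1$,*
$$\Pr\big[\mathcal L_g(W_t)>\alpha^{-1/(2-s)+\delta}\big]\le C\alpha^{-\Lambda}.$$
*The constant depends only on $K,s,\kappa,\eta,\delta,\Lambda$ and a bound on $\|W_0\|$. It does not depend on $N$.*

The reward raises the drift of $D$ from order $D^{-2}$ to about $D^{s-1}$. As long as $s\le1/2$, we have $\int_0^Df_s^2=O(\log D)$, so the gradient noise exceeds that of a boundary layer by at most a logarithm. The scale therefore grows much faster while the residual stays subpolynomial.

**Corollary 7 (Optimal exponents).** *Constant-rate SGD on $\ell_s$ has $\beta_{\rm err}=\beta_{\rm CE}=1/(2-s)$ almost surely. Both parts of Theorem 4 are therefore sharp, and $\ell_{1/2}$ has the optimal exponent $2/3$ among all margin-seeking losses and all learning-rate rules.*

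## 6 Discussion and scope

The one-third exponent is not forced by smoothness, convexity, or a constant learning rate. A square-root reward keeps all three and doubles the exponent. Unlike annealing, it improves the error and the test cross-entropy together. No fixed margin-seeking loss does better, because SGD can enlarge the student only through steps that also perturb its direction.

The barrier concerns a whole learning curve: for every $\delta>0$, the error exceeds $t^{-2/3-\delta}$ infinitely often. It does not bound the error at a single horizon for which a schedule was tuned. Momentum, preconditioning, explicit rescaling of the weights and time-dependent losses fall outside (A2)–(A3).

We determine exponents, but not logarithmic factors or the dependence on $K$. We also leave open whether Theorem 4(ii) needs bounded learning rates in finite dimension.

## A Proofs of the theoretical results

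We prove the statements in the order in which they appear. Constants $c,C>0$ may change from line to line. In A.1 and A.6 they do not depend on $N$. We write $\mathbb E_t$ and $\Pr_t$ for conditioning on everything chosen before $\xi_t$, and $P_\perp=I-U^\top U$.

Given $W$, choose a $2k$-dimensional subspace $\mathcal H$ containing the rows of $U$ and $W$, and split $\xi=\xi_{\mathcal H}+\xi_{\rm free}$. The free part has dimension at least three and is independent of $(h,y)$.

A *cone event* is an event determined by the direction of $\xi_{\mathcal H}$. It is independent of $(|\xi_{\mathcal H}|,\xi_{\rm free})$, and hence of $|\xi|$. Misclassification and $\{y\ne\tilde y\}$ are cone events.

### A.1 Lemma 1: error measures misalignment

We first slice across a teacher boundary. For $i\ne j$, let $\nu=(U_i-U_j)/\sqrt2$, a unit vector, and write $\xi=r\nu+\xi'$ with $\xi'\perp\nu$. The event
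$$G_{ij}=\{(u_i+u_j)/2>u_l+1\text{ for all }l\ne i,j\}$$
depends only on $\xi'$ and has positive probability depending only on $K$. On it, the label is $i$ if $r>0$ and $j$ if $r<0$. Since a standard Gaussian is rarely near zero, for small enough $c$,
$$\Pr\big[G_{ij},\ |w\cdot\xi'|\ge c|w|\big]\ge c\qquad\text{for every }w\perp\nu .\tag{4}$$

**(a)** We may assume $\|W/\rho-U\|\le1/2$. An error requires $(W_i-W_j)\cdot\xi$ and $(U_i-U_j)\cdot\xi$ to disagree in sign for some pair. For each pair this has probability equal to the angle between the two vectors divided by $\pi$, which is at most $C\|W/\rho-U\|$.

**(b)** After a rotation, $U$ is fixed and all rows lie in $\mathbb R^{2k}$. By compactness, it suffices to show that $Z=0$ if $Z_i-Z_j=a_{ij}(U_i-U_j)$ for all pairs. Sum these identities around a triangle $i,j,l$. The vectors $U_i-U_j$ and $U_j-U_l$ are linearly independent, so $a_{ij}=a_{jl}=a_{il}$. Hence all coefficients agree, which is also trivially true for $K=2$. Since the rows sum to zero, $Z$ is a multiple of $U$, and so $Z=0$.

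**(c)** Take the pair from (b) and write $W_i-W_j=a\nu+w$ with $w\perp\nu$. Then $|w|\ge c\|Z\|$ and $|a|,|w|\le\sqrt2\|W\|$. On the event in (4), an error occurs if $r$ and $w\cdot\xi'$ have opposite signs and $a|r|\le c|w|$. Therefore $\epsilon_g(W)\ge c\|Z\|/\|W\|$.

For small error, $W\ne0$, and this gives $D\neq0$ and $\|Z\|\le C|D|\epsilon_g(W)$. If $D<0$, then $-W$ would have small error by (a), so $W$ would have error near one. ∎

### A.2 Lemma 2: restoring force

Since $\mathbb E[\zeta\mid h]=0$, we have $\mathbb E[A(h,\tilde y)\zeta^\top]=0$. Subtracting this gives (2).

For (1), set
$$P_i=\Pr[y=i\mid h],\qquad \mu_i=\mathbb E[\zeta\mathbf 1\{y=i\}\mid h],\qquad J=\mathbb E[|\zeta|^2\mathbf 1\{y\ne\tilde y\}\mid h].$$
By Cauchy–Schwarz, omitting terms with $P_i=0$,
$$\|\mathbb E[A\zeta^\top]\|^2\le\mathbb E|A|^2\cdot\mathbb E\sum_i|\mu_i|^2/P_i .$$
The terms with $i\ne\tilde y$ sum to at most $J$. For the remaining term there are two cases.

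- If $P_{\tilde y}\ge1/2$, use $\mu_{\tilde y}=-\sum_{i\ne\tilde y}\mu_i$ to get $|\mu_{\tilde y}|^2\le(1-P_{\tilde y})J\le P_{\tilde y}J$.
- If $P_{\tilde y}<1/2$, then $|\mu_{\tilde y}|^2/P_{\tilde y}\le\mathbb E|\zeta|^2\le2N(1-P_{\tilde y})$.

The expected sum is thus at most $2\mathbb EJ+2N\tilde\epsilon$. The cone property gives $\mathbb EJ\le N\tilde\epsilon$. ∎

### A.3 Lemma 3: no convergence with summable rates

Let $B=WP_\perp$ and $x=\|B\|$. Suppose $w$ has free component $\xi_{\rm free}$ and $|w|\le|\xi|$. The rows of $B$ lie in $\mathcal H$, so for every $a\in V$,
$$\|B+aw^\top\|\ge\max\{x-|a||\xi|,\ |a||\xi_{\rm free}|\}\ge\frac{x\,|\xi_{\rm free}|}{2|\xi|}.\tag{5}$$
In particular, once $x_t$ is positive it almost surely stays positive.

Let $\mathcal K_M$ be the set of students whose $k$ singular values lie in $[1/M,M]$. We claim that
$$\mathbb E_t[1/x_{t+1}]\le(1+C_M\eta_t)/x_t\qquad\text{if }W_t\in\mathcal K_M,\ x_t>0 .\tag{6}$$
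Compare the true update with a decoupled one:
$$B'=B+\tfrac\eta Ng(h,y)(P_\perp\xi)^\top,\qquad B''=B+\tfrac\eta Ng(h,\tilde y)(P_\perp\zeta)^\top .$$
On $\mathcal K_M$ we have $\sqrt X=\|\Pi P_\perp\|\le Mx$, and so $\tilde\epsilon\le Cx$. By (A2),
$$\|B'-B''\|\le C\eta\exp(C|\xi|)\,(\mathbf 1\{y\ne\tilde y\}+x).$$
Both matrices satisfy (5), and $|\xi_{\rm free}|^{-2}$ is locally integrable in dimension at least three. The cone property therefore gives
$$\mathbb E\left|\frac1{\|B'\|}-\frac1{\|B''\|}\right|\le\frac{C\eta(\tilde\epsilon+x)}{x^2}\le\frac{C\eta}x .$$

It remains to show $\mathbb E[1/\|B''\|]\le1/x$. Given $h$, the vector $w=P_\perp\zeta$ is a centered Gaussian with covariance $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\ge3$. Unless $B''=B$, the quantity $1/\|B''\|$ is a positive multiple of $F(w)=(a_0+|w-w_0|^2)^{-1/2}$ for some $a_0\ge0$ and $w_0$. For $a_0>0$,
$$\operatorname{tr}(\Sigma\nabla^2F)=-F^3\operatorname{tr}\Sigma+3F^5(w-w_0)^\top\Sigma(w-w_0)\le0 .$$
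The heat equation then gives $\mathbb EF(w)\le F(0)$. Monotone convergence covers $a_0=0$. This proves (6).

Fix integers $t_1$ and $M$. On $\{x_{t_1}\ge1/M\}$, the process
$$x_t^{-1}\prod_{t_1\le t'<t}(1+C_M\eta_{t'})^{-1},$$
stopped on leaving $\mathcal K_M$, is a nonnegative supermartingale and is almost surely bounded. Take the union over $t_1$ and $M$. Almost surely, if some $x_t$ is positive and $\sum\eta_t<\infty$, then $W_t$ cannot converge to $\rho U$ with $\rho>0$.

If instead $x_t=0$ for all $t$, then every update vanishes, because $P_\perp\xi_t\ne0$ almost surely. Thus $W_t=W_0$, which is not a positive multiple of $U$ by (A3). ∎

### A.4 Theorem 4: barriers

Fix $\theta<1$, with $\theta>2/3$ in case (i) and $\theta>1/(2-s)$ in case (ii). In both cases $\theta>1/2$. Set
$$e_t=t^{-\theta},\qquad\tau=\inf\{t\ge t_0:\epsilon_g(W_t)>e_t\},\qquad E=\{\tau=\infty\}.$$
By a countable union, it suffices to prove $\Pr[E]=0$ for all large $t_0$.

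All one-step estimates below are for $t_0\le t<\tau$, and we drop the index $t$ when convenient. Statements about infinite sums hold almost surely on $E$.

By Lemma 1(c), $D>0$ and $\|W/D-U\|\le Ce$. Hence $W$ has rank $k$, $X\le Ce^2$ and $\tilde\epsilon\le Ce$. Write
$$W_{t+1}=W_t+D_tv\xi^\top,\qquad v=\lambda_tg(h,y),\qquad\lambda_t=\frac{\eta_t}{ND_t},$$
so that $D_{t+1}=D_t(1+v\cdot u/k)$. With $\delta_t=e_t\log t$, define
$$\bar v=v\,\mathbf 1\{|v|\le\delta_t\},\qquad n_t=\mathbb E_t|\bar v|^2,\qquad\pi_t=\Pr\nolimits_t[|v|>\delta_t].$$
The truncated step $\bar v$ is still a function of $(h,y)$. Gaussian moments restricted to $\{|\xi|>\log t\}$ decay faster than every power of $t$.

#### A.4.1 Large steps are rare

Let $z$ be one standard Gaussian coordinate of $\xi_{\rm free}$. Suppose $|z|\ge1$, $|\xi|\le\log t$ and $\tau>t+1$. Evaluating $W_{t+1}$ on that coordinate direction and using Lemma 1(c) gives
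$$D_t|v|\le\|Z_{t+1}\|\le Ce_tD_{t+1}\le Ce_tD_t(1+|v|\log t).$$
For large $t_0$ this forces $|v|\le\delta_t$. Since $z$ is independent of $v$ and $\Pr[|z|\ge1]>0.3$,
$$\Pr\nolimits_t[\tau=t+1]\ge0.3\,\pi_t-t^{-2}.$$
Summing gives $\mathbb E\sum_{t_0\le t<\tau}\pi_t<\infty$. By Borel–Cantelli, on $E$,
$$\sum\pi_t<\infty,\qquad\text{and eventually }v=\bar v\text{ and }|\xi_t|\le\log t .\tag{7}$$

#### A.4.2 The noise budget

Set $d_t=e_t^2\|\mathbb E_t[\bar v\zeta^\top]\|^2/n_t$, with $d_t=0$ if $n_t=0$. By (1),
$$d_t\le Ce_t^3 .\tag{8}$$
Call a weight *admissible* if $\omega_t=t^\gamma\psi_t$, where $0\le\gamma<2\theta$ and $\psi_t\in(0,1]$ is nonincreasing and known before $\xi_t$. We claim that, for every admissible weight,
$$\sum\omega_td_t<\infty\quad\Longrightarrow\quad\sum\omega_tn_t<\infty .\tag{9}$$

The function $X$ is smooth near $U$ and depends only on the row space. If $\Pi'$ projects onto the row space of $U+H$, then $U(I-\Pi')=-H(I-\Pi')$. Thus
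$$X(U+H)=\|HP_\perp\|^2+O(\|H\|^3).$$
The gradient $\Gamma=\nabla X(W/D)$ therefore has norm at most $Ce$. It is orthogonal to $\bar v(\Pi\xi)^\top$, since small moves in that direction preserve the row space.

For the late steps described in (7), Taylor expansion at $W/D$ gives
$$X_{t+1}-X_t\ge\langle\Gamma,\bar v\zeta^\top\rangle+|\bar v|^2|P_\perp\xi|^2-Ce_t(\log t)^4|\bar v|^2\ge Y_t,$$
where
$$Y_t:=\langle\Gamma,\bar v\zeta^\top\rangle+|\bar v|^2\big(\mathbf 1\{|z|\ge1\}-0.1\big).$$
Its conditional moments satisfy
$$\mathbb E_tY_t\ge\frac{n_t}5-C\sqrt{n_td_t}\ge\frac{n_t}{10}-Cd_t,\qquad\mathbb E_tY_t^2\le C\delta_t^2(n_t+t^{-4}).$$

Consider the square-integrable martingale
$$M_T=\sum_{t_0\le t<T\wedge\tau}\omega_t(Y_t-\mathbb E_tY_t).$$
Since $\omega_t\delta_t^2\le C$, its predictable variation is at most $C+C\sum_{t<T\wedge\tau}\omega_tn_t$. Such a martingale converges where its predictable variation is finite, and is of smaller order than that variation elsewhere (Williams, 1991, Chapter 12). Hence, on $E$,
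$$\sum_{t<T}\omega_t(X_{t+1}-X_t)\ge\frac1{20}\sum_{t<T}\omega_tn_t-C\sum_{t<T}\omega_td_t-O(1),$$
where $O(1)$ is a finite random quantity independent of $T$.

The left side is bounded above, by summation by parts. Indeed $t^\gamma X_t\le C$, so the boundary terms are bounded, and
$$(\omega_{t-1}-\omega_t)X_t\le C(\psi_{t-1}-\psi_t),$$
which telescopes. This proves (9).

#### A.4.3 General losses

Our goal in both cases is
$$\sum\sqrt{n_t}<\infty .\tag{10}$$
In case (i), choose $1<\gamma<3\theta-1$, which also gives $\gamma<2\theta$. By (8) and (9), $\sum t^\gamma n_t<\infty$. Cauchy–Schwarz gives (10).

#### A.4.4 Losses of growth $s$

In case (ii), put $\sigma=1/2-s$, $R_t=1+D_t$ and $\bar R_t=\max_{t_0\le t'\le t}R_{t'}$.

**Noise from the boundary layer.** Slice across the pair $(1,2)$ as in A.1. With probability at least $c$, both $G_{12}$ and $|\xi'|\le C$ hold. For such $\xi'$,
$$h_1-h_2=Da(r-r_0),\qquad a\in[1,2],\quad|r_0|\le Ce,$$
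and $h_1,h_2$ are the two largest logits whenever $|r|\le1/2$.

If $r_0\ge0$, take $r\in(r_0,r_0+c'/R)$, where the label is $1$. Otherwise take $r\in(r_0-c'/R,r_0)$, where it is $2$. In both cases the margin lies in $(0,2c')$. For small $c'$, (A5) gives
$$\Pr\nolimits_t[|g|\ge c]\ge c_1/R .$$

Call a time *exceptional* if $\pi\ge c_1/(2R)$, and *ordinary* otherwise. At an ordinary time, $c\lambda\le|v|\le\delta$ has probability at least $c_1/(2R)$. Thus
$$\lambda\le C\delta,\qquad\lambda^2\le CRn\qquad\text{at ordinary times}.\tag{11}$$

**A smaller budget.** We claim that
$$d\le C\big(e^3(eR)^{2\sigma}+e^2\pi\big).\tag{12}$$
If $eR>1$, this follows from (8). If $eR\le1$ and the time is exceptional, use (8) and $e^3\le e^2/R\le Ce^2\pi$.

If $eR\le1$ and the time is ordinary, then $\|Z\|\le C$. Since $Du\in\mathcal C_y$ and $DU\Pi\xi\in\mathcal C_{\tilde y}$, the distance from $h$ to each of these cones is at most $C|\xi|$. By (2), (A5) and the cone property, $\|\mathbb E_t[\bar v\zeta^\top]\|\le C\lambda e$. Now (11) gives $d\le Ce^4R$, which implies (12) because $2\sigma\le1$.

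Choose $1<\gamma<\min\{2\theta,(4-2s)\theta-1\}$. Apply (9) with the weight $t^\gamma\bar R_t^{-2\sigma}$, using (7) and (12). Apply it again with the weight $1/e_t$, using (8). The results are
$$\sum t^\gamma\bar R_t^{-2\sigma}n_t<\infty,\qquad\sum n_t/e_t<\infty .$$
Since $\sum t^{-\gamma}$ and $\sum e_t^2$ converge, Cauchy–Schwarz yields
$$\sum\bar R_t^{-\sigma}\sqrt{n_t}<\infty,\qquad\sum\sqrt{e_tn_t}<\infty .\tag{13}$$

**Drift of the scale.** We next show that
$$\mathbb E_t[\bar v\cdot u]\le C\big(R^{-\sigma}\sqrt n+\sqrt{en}+\pi+t^{-2}\big).\tag{14}$$
For $D<1$ this is Cauchy–Schwarz, so let $D\ge1$. Misclassified inputs contribute at most $C\sqrt{en}$, by Cauchy–Schwarz and the cone property.

On correctly classified inputs, $|v|\le C\lambda$. At an exceptional time they contribute at most $C\lambda\le C/R\le C\pi$. This is the only use of $\eta_{\max}$.

At an ordinary time, replace $u$ by $h/D$, at cost $Ce\sqrt n$. Then remove the truncation on correctly classified inputs. By (11), this costs at most
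$$C\lambda\,\mathbb E_t[|\xi|\mathbf 1\{|v|>\delta\}]\le C\delta(\pi\log t+t^{-2})\le C(\pi+t^{-2}).$$
The label and the correctness of the prediction are constant along rays. Integration by parts in the radius $|\xi|$ therefore evaluates what remains:
$$\frac\lambda D\,\mathbb E_t[g\cdot h\,\mathbf 1_{\rm correct}]=-\frac\lambda D\,\mathbb E_t\big[\ell(h,y)(|\xi|^2-N)\mathbf 1_{\rm correct}\big]\le C\lambda R^{s-1}.$$
By (11), this is at most $CR^{-\sigma}\sqrt n$, proving (14).

**The scale stays bounded.** We use a potential of the kind found in pathwise proofs of Doob's inequalities (Acciaio et al., 2013):
$$\Phi_t=R_t/\bar R_t+\log\bar R_t .$$
Treating separately the steps that set a new maximum, and using $\log a\le a-1$ for those, gives
$$\Phi_{t+1}-\Phi_t\le\frac{R_{t+1}-R_t}{\bar R_t}=\frac{D_t}{k\bar R_t}\,v\cdot u .$$
By (7), we may replace $v$ by $\bar v$ from some time on. Since $DR^{-\sigma}/\bar R\le\bar R^{-\sigma}$, the conditional means have summable upper bounds by (7), (13) and (14). The conditional variances are at most $n_t\log^2t+t^{-2}$, which is summable because $\sum n_t/e_t<\infty$.

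Hence $\Phi_t$ is bounded above, and so is $\bar R_t$. The first sum in (13) now gives (10).

#### A.4.5 Conclusion

By (10), $\sum\mathbb E_t[|\bar v||\xi|]<\infty$. A series of nonnegative adapted terms converges almost surely where the series of its conditional means does. With (7), this gives $\sum|v||\xi|<\infty$. The product formula for $D_t$ shows that $D_t\to\rho\in(0,\infty)$, and hence $W_t\to\rho U$.

By (A4), there are a class $y_0$ and a bounded set $\mathcal A$ of positive measure in the interior of $\mathcal C_{y_0}$ on which $|g(\cdot,y_0)|\ge c$. Since $W_t\to\rho U$, the probability $\Pr_t[h\in\mathcal A]$ has a positive limit. Removing errors and large steps gives
$$n_t\ge c^2\lambda_t^2\big(\Pr\nolimits_t[h\in\mathcal A]-e_t-\pi_t\big).$$
Thus (10) implies $\sum\lambda_t<\infty$, and therefore $\sum\eta_t<\infty$. Lemma 3 gives $\Pr[E]=0$. ∎

### A.5 Proposition 5: barriers for the macroscopic flow

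Realize the state in dimension $2K+1$ as $W=DU+\sqrt\Delta\,U'$, where $U'U'^\top=I_V$, $U'U^\top=0$ and $z=U'\xi$. Suppose that eventually $\epsilon_g\le e:=\alpha^{-\theta}$, with $\theta$ as in A.4. By Lemma 1(c), $D>0$ and $\chi:=\Delta/D^2\le Ce^2$.

Put $\lambda=\eta/D$, $v=\lambda g$ and $n=\mathbb E|v|^2$. Equation (3) becomes
$$k\dot D=D\,\mathbb E[v\cdot u],\qquad k\dot\chi=\frac nb+2\sqrt\chi\,\mathbb E[v\cdot(z-\sqrt\chi\,u)].$$
Because $(U'-\sqrt\chi\,U)W^\top=0$, we have $z-\sqrt\chi\,u=(U'-\sqrt\chi\,U)\zeta$. Hence
$$k\dot\chi\ge\frac nb-C\sqrt\chi\,\|\mathbb E[v\zeta^\top]\|\ge\frac n{2b}-Cd,\tag{15}$$
with $d$ defined as in A.4.2. Multiplying by an admissible weight and integrating by parts gives (9), with integrals in place of sums.

The Gaussian estimates (8), (12) and (14) now apply with $\bar v=v$ and $\pi=0$. Every time is ordinary, so $\eta_{\max}$ is not needed. The bound $\lambda\le C\delta$ is not needed either, since it served only to remove the truncation. Integrating these estimates as in A.4.3–A.4.5, with no martingale terms, gives
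$$\int^\infty\sqrt n\,d\alpha<\infty,\qquad D\to\rho\in(0,\infty),\qquad\int^\infty\eta\,d\alpha<\infty .$$

Near $\rho U$, equation (2) and (A2) give $\|\mathbb E[v\zeta^\top]\|\le C\eta\sqrt\chi$. The first inequality in (15) then yields $\dot\chi\ge-C\eta\chi$. Since $\chi>0$ and $\eta$ is integrable, $\chi$ stays bounded away from zero. This contradicts $\chi\le Ce^2$. ∎

### A.6 Theorem 6: constant learning rate

Write $f=f_s$, $m_j=h_y-h_j$, $x=\|Z\|$ and $S=2+|D|+x$. With $\mathbf e_j$ the standard basis vectors,
$$g=\sum_{j\ne y}\big(p_j+\kappa f(m_j)\big)(\mathbf e_y-\mathbf e_j),\qquad p_j\le\min\{1,\exp(-m_j)\}\le Cf(m_j).$$
In particular, $D_t$ is nondecreasing:
$$D_{t+1}-D_t\ge\frac{\eta\kappa}{Nk}\sum_{j\ne y}f(m_j)(u_y-u_j)\ge0 .\tag{16}$$
We therefore consider only states with $D\ge D_0$.

#### A.6.1 Contraction

There is a constant $x_*\ge1$ such that
$$\mathbb E[g\cdot Z\xi]\le-cx^2/S\qquad\text{for }x\ge x_* .\tag{17}$$

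By class symmetry, $\mathbb E[g(Du,y)\xi^\top]$ is a multiple of $U$, and so it is orthogonal to $Z$. We may therefore replace $g(h,y)$ in (17) by $g(h,y)-g(Du,y)$. By convexity, the cross-entropy term and each pairwise term then contribute nonpositively for every input. It suffices to estimate one pairwise term.

Take the pair from Lemma 1(b) and write $Z_i-Z_j=a\nu+w$, with $w\perp\nu$ and $|a|\le\sqrt2x$. By (4), for a small constant $c_0$, the event $G_{ij}\cap\{|w\cdot\xi'|\ge4c_0x\}$ has probability at least $c$. Condition on such a $\xi'$ and take $|r|\le c_0$.

The gap between the label and the other member of the pair is $m^*+\mu$, where
$$m^*=\sqrt2D|r|,\qquad\mu=\operatorname{sgn}(r)(ar+w\cdot\xi'),\qquad|\mu|\ge2c_0x .$$
The two signs of $r$ give opposite signs of $\mu$. This pair contributes $\kappa[f(m^*+\mu)-f(m^*)]\mu$.

- If $D\ge1/c_0$, choose the sign with $\mu<0$ and require $1\le m^*\le2c_0x$. For $x\ge1/c_0$, these $r$ have probability at least $c\min\{1,x/D\}$. On them $f(m^*+\mu)=1$ and $f(m^*)\le f(1)<1$, so the contribution is at most $-cx$.
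- If $D_0\le D<1/c_0$, choose the sign with $\mu>0$. Now $|m^*|\le C_1$, and $f(m^*)-f(m^*+\mu)\ge f(C_1)-f(2c_0x-C_1)\ge c$ for large $x$. The contribution is at most $-cx$ with probability at least $c$.

Both cases give (17).

#### A.6.2 Noise and test loss

Let $D>0$, and slice across the pair formed by the label and a competitor $j$. Then
$$m_j\ge\sqrt2\,(D|r|-x|\xi_{\mathcal H}|).$$
For each fixed pair, the cone event $\{D|r|\le2x|\xi_{\mathcal H}|\}$ has probability at most $Cx/D$. Outside it, $m_j\ge D|r|/\sqrt2$. Since $s\le1/2$, this gives $f(m_j)^2\le C/(1+D|r|)$.

Sum over pairs and integrate over $r$. For $x\ge1$ and every integer $l\ge0$,
$$\mathbb E\big[|g|^2(1+|\xi_{\mathcal H}|)^l\big]\le C_l\,\frac{x+\log S}S .\tag{18}$$
The calculation proves this for $D\ge\max\{2,x\}$. In the remaining range $S\le Cx$, and boundedness of $g$ suffices.

The same split bounds the test loss, through $-\log p_y\le\sum_{j\ne y}\log(1+\exp(-m_j))$. A summand is at most $\log2+\sqrt2x|\xi_{\mathcal H}|$ on the cone event and at most $\exp(-D|r|/\sqrt2)$ off it. Therefore
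$$\mathcal L_g(W)\le C(1+x^2)/D\qquad(D>0).\tag{19}$$

#### A.6.3 The residual stays subpolynomial

Removing the component along $U$ cannot increase a norm, so
$$x_{t+1}^2\le x_t^2+I,\qquad I=\frac{2\eta}N\,g\cdot Z\xi+\frac{\eta^2}{N^2}|g|^2|\xi|^2 .$$
The variable $|\xi_{\rm free}|^2/N$ is independent of $\xi_{\mathcal H}$, and its moments are bounded uniformly in $N$. For $x\ge x_*$, equations (17) and (18) and the boundedness of $g$ give
$$\mathbb E_tI\le\frac{-cx^2+C(x+\log S)}{NS},\qquad\mathbb E_t|I|^l\le\frac{C_l\,x^l(x+\log S)}{NS}\quad(l\ge2).$$
For any integer $q\ge1$, the binomial expansion of $(x^2+I)^q$ yields
$$\mathbb E_t[x_{t+1}^{2q}]-x^{2q}\le\frac{x^{2q-2}}{NS}\big(-cx^2+C_qx+C_q\log S\big).$$
The bracket is positive only if $x^2\le C_q\log S$. The right side is therefore at most $C_q(\log S)^q/(NS)\le C_q/N$.

For $x\le x_*$, the same bound $C_q/N$ follows directly from $|I|\le C(|\xi_{\mathcal H}|+|\xi|^2/N)/N$.

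Fix $T=N\alpha$. It suffices to treat large $\alpha$ and $0<\delta<1/4$. The process $x_t^{2q}+C_q(T-t)/N$ is a nonnegative supermartingale for $t\le T$. The maximal inequality gives
$$\Pr\Big[\max_{t\le T}x_t>\alpha^\delta\Big]\le C_q\,\alpha^{1-2q\delta}.\tag{20}$$

#### A.6.4 Growth of the overlap

Let $D_*=\alpha^{1/(2-s)-\delta}$, so that $D_*\ge\alpha^\delta$. Call a sample *good* if $|\xi_{\mathcal H}|\le2$ and $\max_iu_i-\min_iu_i\ge1$. Given the past, this has a fixed positive probability depending only on $K$. Except with probability $\exp(-cT)\le\exp(-c\alpha)$, at least $cT$ of the first $T$ samples are good.

Suppose this holds, that $\max_{t\le T}x_t\le\alpha^\delta$, and that $D_T\le D_*$. By monotonicity of $D_t$, every good sample then has $m_j\le CD_*$ for all $j$. Equation (16) gives
$$D_T-D_0\ge c\,\alpha f(CD_*)\ge\frac{c\,\alpha D_*^{s-1}}{\log^2\alpha}=D_*\,\frac{c\,\alpha^{(2-s)\delta}}{\log^2\alpha}.$$
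For large $\alpha$, this contradicts $D_T\le D_*$.

By (19) and (20), we conclude that
$$\mathcal L_g(W_T)\le C\alpha^{-1/(2-s)+3\delta}$$
except with probability $C_q\alpha^{1-2q\delta}+\exp(-c\alpha)$. Replace $\delta$ by $\delta/4$ and take $q$ large. ∎

### A.7 Corollary 7: optimal exponents

At fixed $N$, Theorem 6 with $\Lambda=2$ and Borel–Cantelli give $\beta_{\rm CE}\ge1/(2-s)$ almost surely. The loss $\ell_s$ satisfies (A2), (A4) and (A5), so Theorem 4(ii) gives $\beta_{\rm err}\le1/(2-s)$. Since $\beta_{\rm CE}\le\beta_{\rm err}$, both exponents equal $1/(2-s)$. At $s=1/2$ this matches Theorem 4(i). ∎
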